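# Uniformly Small Slack in the Average Cost Optimality Inequality for Markov Control Processes with Unbounded Costs and Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Markov control processes on *Borel* spaces with nonnegative, possibly *unbounded* costs, under standard inf-compactness and (setwise or weak) continuity assumptions. If the optimal average cost is finite and the relative discounted costs have a finite lower limit at every state, the average cost optimality inequality is known to have a solution. With no further hypothesis, we prove that for every $\varepsilon>0$ it has a nonnegative solution whose slack is at most $\varepsilon$ *at all states simultaneously*. Two examples show that, for solutions bounded below, zero slack may be unattainable, either at one prescribed state or in spite of an integrable majorant of the relative costs. Such a majorant does give the exact equation when the transition law is dominated by one measure and is continuous in the control in total variation.

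**Key words:** Markov control processes, average cost, optimality equation, vanishing discount, value iteration

**AMS Subject Classifications:** 93E20, 90C40

## 1 Introduction

Our subject is the *average cost* (AC) problem for discrete-time Markov control processes with Borel state and control spaces, unbounded costs and non-compact control sets. Let $T$ be the dynamic programming operator and $j^*$ the optimal average cost. Montes-de-Oca and Hernández-Lerma [14, Theorem 3.3] assumed a strongly continuous transition law, inf-compact costs and a condition C1 on the discounted costs. They obtained an AC-optimal stationary policy from a solution $w$, bounded below, of the *optimality inequality*

$$j^*+w(x)\ge Tw(x)\qquad\forall x. \tag{1.1}$$

We call $j^*+w-Tw$ the *slack* of $w$. Zero slack is the *optimality equation*. In [14, §6] they asked whether their conditions yield this equation, with a view to value iteration. Our objective is to determine how small the slack can be made.

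Results of type (1.1) go back to Sennott [16] and Schäl [15]. Feinberg, Kasyanov and Zadoianchuk [7] and Feinberg and Kasyanov [4] proved (1.1), for weakly and for setwise continuous laws respectively, under a condition weaker than C1, called C0 below. Yu [17] replaced continuity by a majorization condition. The equation, however, can fail, as Cavazos-Cadena [2] showed. The results that give it need additional hypotheses, such as ergodicity or recurrence [3,12], or integrability of the relative costs together with some form of equicontinuity [5,8], [9, Theorem 5.5.4]; see also [6]. We know of no earlier result that makes the slack uniformly small under C0 or C1 alone.

In §3 we prove that, under C0 and either of the continuity-compactness Assumptions S and W of §2, the slack can be made uniformly smaller than any $\varepsilon>0$. This strengthens the conclusion of [14, Theorem 3.3] and of its extensions in [4,7] without adding a hypothesis. In §4 we obtain the equation without equicontinuity, for dominated laws that are continuous in the control in total variation, given an integrable majorant of the relative costs. In §5 we treat value iteration and show that §§3 and 4 are sharp. Schematically, under S or W,

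$$\mathrm{C1}\ \Longrightarrow\ \mathrm{C0}\ \Longrightarrow\ \text{(1.1) with slack}\le\varepsilon,\ \text{for every }\varepsilon>0,$$

$$\mathrm{C1}+\text{integrable majorant}\ \not\Longrightarrow\ \text{(1.1) with zero slack},$$

where solutions are understood to be bounded below.

## 2 Markov Control Processes

**Notation.** Measurability is always in the Borel sense, l.s.c. stands for lower semicontinuous, and $s^+:=\max\{s,0\}$.

**Markov control models.** A model $(X,A,Q,c)$ has Borel state and control spaces $X$ and $A$, and nonempty sets $A(x)\subset A$ of admissible controls. The set $\mathbb K:=\{(x,a):a\in A(x)\}$ is measurable, $Q$ is a stochastic kernel on $X$ given $\mathbb K$, and $c:\mathbb K\to[0,\infty)$ is measurable. Policies $\delta$ may be randomized and history dependent. The stationary policies are the measurable maps $f:X\to A$ with $f(x)\in A(x)$. They form a set $\mathbb F$, assumed nonempty.

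For measurable $u:X\to(-\infty,\infty]$ bounded below, put

$$Tu(x):=\inf_{a\in A(x)}\Big[c(x,a)+\int u(y)\,Q(dy|x,a)\Big].$$

The operator $T$ is monotone, and $T(u+k)=Tu+k$ for constants $k$.

**Performance criteria.** For $\alpha\in(0,1)$ let

$$J(\delta,x):=\limsup_{n}\frac1n\sum_{t<n}E_x^\delta c(x_t,a_t),\qquad V_\alpha(\delta,x):=\sum_{t\ge0}\alpha^tE_x^\delta c(x_t,a_t),$$

and $V_\alpha(x):=\inf_\delta V_\alpha(\delta,x)$. A policy is *AC-optimal* if it minimizes $J(\cdot,x)$ for every $x$.

We work under one of the following two assumptions.

**Assumption S.**
(a) The set $\{a\in A(x):c(x,a)\le r\}$ is compact for all $x\in X$ and $r\in\mathbb R$.
(b) The map $a\mapsto Q(B|x,a)$ is continuous on $A(x)$ for every $x$ and every measurable $B$.

**Assumption W.**
(a) The set $\{(x,a)\in\mathbb K:x\in C,\ c(x,a)\le r\}$ is compact for all compact $C\subset X$ and $r\in\mathbb R$.
(b) $Q$ is weakly continuous on $\mathbb K$.

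Under S, $\mathcal L$ denotes the class of measurable functions $X\to[0,\infty]$. Under W it denotes the class of l.s.c. ones.

**Remark 2.1.** Assumption 2.3 of [14] implies S. Assumptions S and W are those of [4] and [7], stated for finite nonnegative costs.

We close the section with three standard lemmas.

**Lemma 2.2** (cf. [4,7]). *Suppose S or W.*

(a) *If $u\in\mathcal L$, then $Tu\in\mathcal L$, and some $f\in\mathbb F$ attains the infimum in $Tu(x)$ for every $x$.*

(b) *If $u_n\in\mathcal L$ and $u_n\uparrow u$, then $Tu_n\uparrow Tu$.*

(c) *Let $\varphi:[0,\infty]\to[0,\infty]$ be continuous and nondecreasing. The iterates $v_0=0$, $v_{k+1}=\varphi(Tv_k)$ increase to some $v\in\mathcal L$ with $v=\varphi(Tv)$. Moreover, $v\le u$ for every $u\in\mathcal L$ with $\varphi(Tu)\le u$.*

**Proof:** (a) The function $\eta_u(x,a):=c(x,a)+\int u\,dQ(\cdot|x,a)$ is measurable, l.s.c. in $a$, and at least $c$. So its sublevel sets in $a$ are compact, and the infimum is attained.

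By the Arsenin–Kunugui theorem [13, Theorem 18.18], a measurable subset of $X\times A$ with compact sections has a measurable projection and a measurable selector on that projection. Applied to $\{\eta_u\le r\}$, this shows that $Tu$ is measurable. Applied to $\{\eta_u=Tu<\infty\}$, it gives $f$ where $Tu$ is finite. Elsewhere any member of $\mathbb F$ will do.

Under W, $\eta_u$ is l.s.c. on $\mathbb K$. If $x_n\to x$ and $Tu(x_n)\le r$, the minimizing pairs $(x_n,a_n)$ have a limit point $(x,a)\in\mathbb K$, and $\eta_u(x,a)\le r$. Thus $Tu$ is l.s.c.

(b) If $r:=\lim_n Tu_n(x)$ is finite, the sets $\{a:\eta_{u_n}(x,a)\le r\}$ are nonempty, compact and decreasing. By monotone convergence, a common point satisfies $\eta_u(x,a)\le r$.

(c) This follows from (a), (b) and induction. $\square$

**Lemma 2.3** ([4,7]). *Under S or W, $V_\alpha$ is the increasing limit of $v_0=0$, $v_{k+1}=T(\alpha v_k)$. Consequently $V_\alpha\in\mathcal L$, $V_\alpha=T(\alpha V_\alpha)$, and $V_\alpha\le u$ for every $u\in\mathcal L$ with $T(\alpha u)\le u$.*

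**Lemma 2.4** ([14, Lemma 2.7]). *For all $\delta$ and $x$, $\limsup_{\alpha\uparrow1}(1-\alpha)V_\alpha(\delta,x)\le J(\delta,x)$.*

## 3 The Optimality Condition C0

Throughout this section S or W is in force. Define

$$m_\alpha:=\inf_xV_\alpha(x),\qquad \rho_\alpha:=(1-\alpha)m_\alpha .$$

**Lemma 3.1.** *The function $\alpha\mapsto\rho_\alpha$ is nondecreasing. Its limit $j^*:=\lim_{\alpha\uparrow1}\rho_\alpha$ satisfies $j^*\le J(\delta,x)$ for all $\delta$ and $x$.*

**Proof:** Let $\alpha<\beta$ with $m_\beta<\infty$. Put $k:=(\beta-\alpha)m_\beta/(1-\alpha)$ and $v:=V_\beta-k$, so that $\inf v=\rho_\beta/(1-\alpha)\ge0$. We have

$$\beta V_\beta\ge\alpha V_\beta+(\beta-\alpha)m_\beta=\alpha v+k.$$

Applying $T$ gives $v\ge T(\alpha v)$. By Lemma 2.3, $V_\alpha\le v$, and hence $\rho_\alpha\le\rho_\beta$. The last assertion follows from Lemma 2.4. $\square$

When $j^*<\infty$ we write

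$$g_\alpha:=V_\alpha-m_\alpha,\qquad \varepsilon_\alpha:=j^*-\rho_\alpha .$$

Then $\varepsilon_\alpha\downarrow0$ as $\alpha\uparrow1$, and Lemma 2.3 gives

$$\rho_\alpha+g_\alpha=T(\alpha g_\alpha). \tag{3.1}$$

**Condition 0 (C0)** (cf. [4,7]). $j^*<\infty$, and $\liminf_{\alpha\uparrow1}g_\alpha(x)<\infty$ for every $x\in X$.

**Condition 1 (C1)** [14]. Each $V_\alpha$ is finite. There are a state $\bar x$, constants $M,N\ge0$, $\alpha_0\in(0,1)$ and a function $b:X\to[0,\infty)$ such that, for all $x\in X$ and $\alpha\in[\alpha_0,1)$,

$$(1-\alpha)V_\alpha(\bar x)\le M,\qquad -N\le V_\alpha(x)-V_\alpha(\bar x)\le b(x).$$

C1 gives $j^*\le M$ and $g_\alpha\le b+N$ for $\alpha\ge\alpha_0$. Hence C1 implies C0.

For $0\le r<\infty$, let $h^r$ be the limit of

$$v_0=0,\qquad v_{k+1}=(Tv_k-r)^+. \tag{3.2}$$

By Lemma 2.2(c), $h^r$ is the least $u\in\mathcal L$ with $Tu\le r+u$. It may take infinite values. Recursions like (3.2) are familiar from energy games [1].

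The obvious candidate for an approximate solution of the optimality equation is $g_\alpha$, as with the approximate correctors of homogenization theory [10]. But discounting deducts a fraction $1-\alpha$ of the future cost at each step, and this error may be unbounded in $x$. We therefore *cap the deduction* at $r$. The result is a nonlinear discount function. Such functions have been studied for other purposes, for instance in [11].

**Lemma 3.2.** *Let $j^*\le r<\infty$, and suppose that $h^r$ is finite-valued. For every $\alpha\in(0,1)$ there is $w\in\mathcal L$ such that*

$$h^r\le w\le h^r+\frac{\alpha(r-\rho_\alpha)}{1-\alpha}, \tag{3.3}$$

$$\rho_\alpha\le\min\{(1-\alpha)V_\alpha,\ r\}\le Tw-w\le r. \tag{3.4}$$

**Proof:** Let

$$\varphi(s):=s-\min\{(1-\alpha)s,\ r\}=\max\{\alpha s,\ s-r\},\qquad\varphi(\infty):=\infty,$$

and let $U=\varphi(TU)$ be the function given by Lemma 2.2(c).

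We first bound $U$ from above. Put $k:=\alpha r/(1-\alpha)$, so that $\alpha(k+r)=k$. Since $T(h^r+k)\le h^r+k+r$,

$$\varphi\big(T(h^r+k)\big)\le\max\{\alpha h^r+k,\ h^r+k\}=h^r+k .$$

By minimality, $U\le h^r+k$. Thus $U$ is finite, and so is $TU\le U+r$. The equation $U=\varphi(TU)$ can now be written as

$$TU-U=\min\{(1-\alpha)TU,\ r\}. \tag{3.5}$$

Next we bound $U$ from below. From $\alpha\,TU\le U$ we get $T(\alpha\,TU)\le TU$. Lemma 2.3, applied to the function $TU\in\mathcal L$, yields

$$TU\ge V_\alpha,\qquad\text{and hence}\qquad U\ge\alpha V_\alpha\ge\alpha m_\alpha . \tag{3.6}$$

Set $w:=U-\alpha m_\alpha\in\mathcal L$. Then $Tw-w=TU-U$, so (3.5) and (3.6) give (3.4). In particular $Tw\le r+w$, whence $w\ge h^r$. Finally $w\le h^r+k-\alpha m_\alpha$, which is the upper bound in (3.3). $\square$

We can now state the main result. Solvability of (1.1) and the existence of an optimal stationary policy are known from [4,7]. The new assertions are (b) and (d).

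**Theorem 3.3.** *Suppose that Assumption S or W holds, together with C0. Then:*

(a) *The inequality (1.1) has a least solution $h$ in $\mathcal L$, and $h\le\liminf_{\alpha\uparrow1}g_\alpha<\infty$.*

(b) *For every $\alpha\in(0,1)$ there is $w_\alpha\in\mathcal L$ with*

$$h\le w_\alpha\le h+\frac{\alpha\,\varepsilon_\alpha}{1-\alpha} \tag{3.7}$$

*such that, for all $x\in X$,*

$$0\le j^*+w_\alpha(x)-Tw_\alpha(x)\le\big[j^*-(1-\alpha)V_\alpha(x)\big]^+\le\varepsilon_\alpha . \tag{3.8}$$

*In particular, for every $\varepsilon>0$ there is a finite $w\in\mathcal L$ with*

$$j^*-\varepsilon+w(x)\ \le\ \min_{a\in A(x)}\Big[c(x,a)+\int w(y)\,Q(dy|x,a)\Big]\ \le\ j^*+w(x)\qquad\forall x .$$

(c) *Let $w$ be $h$ or any $w_\alpha$. Some $f\in\mathbb F$ attains the minimum in $Tw$ at every state. Every such $f$ is AC-optimal, with $J(f,x)=j^*$ for all $x$.*

(d) *The convergence $(T^nh-h)/n\to j^*$ is uniform on $X$. More precisely,*

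$$0\le j^*-\frac{T^nh(x)-h(x)}{n}\le2\,\varepsilon_{n/(n+1)}\qquad\forall x\in X,\ n\ge1 .$$

**Proof:** (a) Take $h:=h^{j^*}$. Fix $x\in X$ and choose $\alpha_n\uparrow1$ with $g_{\alpha_n}(x)\to\liminf_{\alpha\uparrow1}g_\alpha(x)$. Let $H_n$ be the largest member of $\mathcal L$ below $\inf_{k\ge n}g_{\alpha_k}$. This is the infimum itself under S, and its l.s.c. envelope under W. The $H_n$ increase to some $u\in\mathcal L$.

For $k\ge n$, (3.1) gives

$$T(\alpha_nH_n)\le T(\alpha_kg_{\alpha_k})\le j^*+g_{\alpha_k}.$$

The function $(T(\alpha_nH_n)-j^*)^+$ belongs to $\mathcal L$, so it is at most $H_n$. Since $\alpha_nH_n\uparrow u$, Lemma 2.2(b) yields $Tu\le j^*+u$. Therefore $h(x)\le u(x)\le\lim_ng_{\alpha_n}(x)$.

(b) Apply Lemma 3.2 with $r=j^*$, and recall that $\varepsilon_\alpha\downarrow0$.

(c) Lemma 2.2(a) provides $f$. Iterating (1.1) along $f$ and using $w\ge0$, we get

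$$\sum_{t<n}E_x^fc(x_t,a_t)\le nj^*+w(x).$$

Hence $J(f,x)\le j^*$, and Lemma 3.1 completes the argument.

(d) From (1.1), $T^nh\le h+nj^*$. Take $\alpha=n/(n+1)$, so that (3.7) reads $h\le w_\alpha\le h+n\varepsilon_\alpha$. Iterating (3.8),

$$T^nh\ge T^nw_\alpha-n\varepsilon_\alpha\ge w_\alpha+n(j^*-\varepsilon_\alpha)-n\varepsilon_\alpha\ge h+nj^*-2n\varepsilon_\alpha .\qquad\square$$

**Remark 3.4.** (a) Under C1, $(1-\alpha)V_\alpha(x)\to j^*$ and $-N\le h-N\le b$. Thus Theorem 3.3 contains [14, Theorem 3.3].

(b) Let $\sigma_\alpha$ be the slack of $w_\alpha$. Then $(j^*,w_\alpha)$ solves the *exact* optimality equation for the cost $c(x,a)+\sigma_\alpha(x)$, which is uniformly within $\varepsilon_\alpha$ of $c$.

(c) The function $T^nh$ is the optimal $n$-stage cost with terminal cost $h$. By Theorem 3.3(d), a stationary policy attaining the minimum in $Th$ is optimal for these problems up to $o(n)$, uniformly in the initial state.

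## 4 Sufficient Conditions for the Optimality Equation

For denumerable $X$ and finite control sets, an integrable majorant of the relative costs gives the optimality equation [16]. On Borel spaces, [9, Theorem 5.5.4] and [8, Theorem 3.2] also require the relative costs to be equicontinuous. We replace that requirement by a condition on $Q$ alone. The proof uses the familiar weak* compactness argument for dominated kernels.

**Condition (D).** There is a σ-finite measure $\nu$ with $Q(\cdot|x,a)\ll\nu$ for all $(x,a)\in\mathbb K$. For each $x$, the map $a\mapsto Q(\cdot|x,a)$ is continuous in total variation.

**Example 4.1.** Let $x_{t+1}=F(x_t,a_t)+\xi_t$ in $\mathbb R^d$, where $F$ is measurable and continuous in $a$, and the $\xi_t$ are i.i.d. with a density. Then (D) holds, because translation is continuous in $L^1(\mathbb R^d)$.

**Theorem 4.2.** *Suppose S and (D), and let $j^*<\infty$. Assume that for some sequence $\alpha_n\uparrow1$ the function $B:=\sup_ng_{\alpha_n}$ is finite and*

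$$\int B(y)\,Q(dy|x,a)<\infty\qquad\forall(x,a)\in\mathbb K .$$

*Then a subsequence of $\{g_{\alpha_n}\}$ converges at every state to a finite $w\ge0$ with $j^*+w=Tw$.*

**Proof:** Write $g_n:=g_{\alpha_n}$. Since $L^1(\nu)$ is separable, we may pass to a subsequence along which $g_n/(1+B)$ converges weak* in $L^\infty(\nu)$. Write the limit as $\bar g/(1+B)$, with $\bar g$ measurable and $0\le\bar g\le B$. For every $(x,a)\in\mathbb K$ and measurable $C\subset X$,

$$\int_Cg_n\,dQ(\cdot|x,a)\to\int_C\bar g\,dQ(\cdot|x,a). \tag{4.1}$$

Fix $x$. By (3.1) and (4.1),

$$j^*+\limsup_ng_n(x)\le T\bar g(x).$$

For the reverse bound, let $a_n$ attain the minimum in $T(\alpha_ng_n)(x)$. Then $c(x,a_n)\le j^*+B(x)$. By S(a), there is a subsequence along which $g_n(x)$ tends to its lower limit and $a_n\to a\in A(x)$. For each $k$,

$$\int g_n\,dQ(\cdot|x,a_n)\ge\int_{\{B\le k\}}g_n\,dQ(\cdot|x,a)-k\,\|Q(\cdot|x,a_n)-Q(\cdot|x,a)\|_{TV}.$$

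Insert this in (3.1). Let $n\to\infty$ along the subsequence, and then let $k\to\infty$. As $c(x,\cdot)$ is l.s.c., we obtain

$$j^*+\liminf_ng_n(x)\ge c(x,a)+\int\bar g\,dQ(\cdot|x,a)\ge T\bar g(x).$$

Thus $g_n\to w:=T\bar g-j^*$ everywhere. By dominated convergence and (4.1), $w$ and $\bar g$ have the same integral under every $Q(\cdot|x,a)$. Hence $Tw=T\bar g=j^*+w$. $\square$

## 5 Further Results

We give two more results. The first shows that value iteration recovers $j^*$ whether or not the optimality equation is solvable. Its initial function requires only an upper bound for $j^*$, such as the constant $M$ in C1.

**Theorem 5.1.** *Suppose S or W, and C0. If $j^*\le r<\infty$ and $h^r$ is the limit of (3.2), then $T^nh^r(x)/n\to j^*$ for every $x$.*

**Proof:** By minimality $h^r\le h$, so $T^nh^r\le h+nj^*$. With $w$ as in Lemma 3.2, we have $T^nw\ge w+n\rho_\alpha$. Then (3.3) gives

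$$T^nh^r\ge h^r+n\rho_\alpha-\frac{\alpha(r-\rho_\alpha)}{1-\alpha}.$$

Divide by $n$, let $n\to\infty$, and then let $\alpha\uparrow1$. $\square$

The second result shows that Theorems 3.3 and 4.2 are sharp.

**Theorem 5.2.** *For each of (i) and (ii) below there is a model with that property in which C1 holds, $A(x)\equiv A$ is compact, $c$ is bounded and continuous, and $Q(B|\cdot,\cdot)$ is continuous on $\mathbb K$ for every measurable $B$. In particular S, W and Assumption 2.3 of [14] hold.*

(i) *$X$ is denumerable, and there is a state $z$ at which every finite solution of (1.1) that is bounded below has positive slack. Moreover, let $\varepsilon=1/(2\sqrt n)$ with $n\ge1$ an integer. If $h\le w\le h+D$ and $w$ has slack at most $\varepsilon$, then $D\ge1/(4\varepsilon)$, while (3.7) achieves $D\le1/\varepsilon$.*

(ii) *The function $b$ in C1 is continuous and is bounded on the support of each $Q(\cdot|x,a)$, and all these measures are dominated by one σ-finite measure. Nevertheless, $j^*+w=Tw$ has no finite measurable solution that is bounded below.*

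**Remark 5.3.** The first model builds on the null-recurrence mechanism behind the example of [2]. It shows that the bound (3.7) cannot in general be improved by more than a factor 4. The second shows that equicontinuity cannot simply be deleted from [9, Theorem 5.5.4] or [8, Theorem 3.2]. It also shows that total variation cannot be replaced by setwise continuity in Theorem 4.2.

**Proof of Theorem 5.2.** In both models $A=\{0,1,2,\dots,\infty\}$, the one-point compactification of the nonnegative integers.

**Case (i).** Let $q_n:=4^{-n}\binom{2n}{n}$, and let $L\ge1$ be an integer random variable with $P(L>n)=q_n$. Put $\theta:=\sqrt{1-\alpha}$. Since $\sum_n q_n\alpha^n=1/\theta$, we have $E\alpha^L=1-\theta$. The recursion $2(n+1)q_{n+1}=(2n+1)q_n$ gives by induction

$$\sum_{l<n}q_l=2nq_n,\qquad (n+1)q_n^2\le1,\qquad 4nq_n^2\ge1\ \ (n\ge1). \tag{5.1}$$

In particular $E[L;L\le n]=E\min\{L,n\}-nq_n=nq_n$.

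Let $X=\{z,0,1,2,\dots\}$ be discrete, with the following dynamics.

- From $d\ge1$ the system moves to $d-1$ at cost 1.
- At $0$, control $0$ costs $0$ and leads to a state distributed as $L-1$. Every other control costs $2$ and stays at $0$.
- At $z$, a control $n<\infty$ costs $1-q_n$. It leads to $l-1$ with probability $q_nP(L=l)$ for each $l>n$, and stays at $z$ with the remaining probability $1-q_n^2$. Control $\infty$ costs $1$ and stays at $z$.

The continuity requirements hold because $q_n\to0$. We claim that $V_\alpha=(1-\alpha)^{-1}-\Gamma$, where

$$\Gamma(d):=\alpha^d/\theta,\qquad\Gamma(z):=1/\theta .$$

As $c$ and $\Gamma$ are bounded, it suffices to check that $\Gamma=\max_a[1-c+\alpha\int\Gamma\,dQ]$. This is immediate at $d\ge1$, and at $0$ it follows from $E\alpha^L=1-\theta$. At $z$, note that

$$E[\alpha^L;L>n]=q_n-\theta+E[1-\alpha^L;L\le n]\le q_n-\theta+\theta^2nq_n .$$

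So a control $n<\infty$ gives

$$q_n+\frac{\alpha(1-q_n^2)+q_nE[\alpha^L;L>n]}{\theta}\le\frac1\theta-\theta\big(1-(n+1)q_n^2\big)\le\frac1\theta,$$

with equality for $n=0$. Control $\infty$ gives $\alpha/\theta$. This proves the claim.

It follows that $m_\alpha=V_\alpha(0)$, $j^*=1$, $\varepsilon_\alpha=\theta$, $g_\alpha(z)=0$, and

$$g_\alpha(d)=(1-\alpha^d)/\theta\le\min\{d\theta,1/\theta\}\le\sqrt d .$$

Thus C1 holds with $\bar x=0$. Also $h=0$, since $T0\le1$.

Let $w$ be a finite solution of (1.1), bounded below. The inequality at state $0$ forces $Ew(L-1)<\infty$. Therefore

$$c(z,n)+\int w\,dQ(\cdot|z,n)-1-w(z)=q_n\Big(-1-q_nw(z)+E[w(L-1);L>n]\Big)$$

is negative for large $n$. So the slack at $z$ is positive.

Now suppose $0\le w\le D$ and $Tw\ge w+1-\varepsilon$. Start at $0$ and always use control $0$. The probabilities $P(x_l=0)$ have generating function $1/(1-E\alpha^L)=1/\theta$, so they equal $q_l$. By (5.1),

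$$n(1-\varepsilon)\le T^nw(0)\le n-2nq_n+D\le n-\sqrt n+D .$$

For $\varepsilon=1/(2\sqrt n)$ this gives $D\ge1/(4\varepsilon)$. On the other hand, taking $\theta=\varepsilon$ in (3.7) gives $D=\alpha/\varepsilon$.

**Case (ii).** The state space consists of a state $o$ and disjoint blocks indexed by $R=1,2,\dots$. We fix $R$ and omit it from the notation.

*Auxiliary functions.* Put $\ell:=4R^2$. Let $I_k:=[\ell^k,\ell^{k+2}]$ for finite $k\ge0$, and $I_\infty:=\emptyset$. For $k\in A$ and integers $t\ge0$ define

$$\psi_k(t):=\min\Big\{R,\ \tfrac12\sqrt{\operatorname{dist}(t,\{0\}\cup I_k)}\Big\},\qquad\Phi_k(t):=\psi_k(t)-\sqrt t .$$

We have $\psi_k(t)-\psi_k(t+n)\le\frac12\sqrt{\min\{t,n\}}\le\sqrt t+\sqrt n-\sqrt{t+n}$. Together with $0\le\psi_k\le R$, this gives

$$-\sqrt n\le\Phi_k(t+n)-\Phi_k(t)\le-\sqrt n+\sqrt t+R . \tag{5.2}$$

The numbers $c_k(t):=1+\Phi_k(t+1)-\Phi_k(t)$ lie in $[0,3/2]$. We need two more properties.

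(P1) $\psi_k(t)=\psi_\infty(t)$ for $t\le k$, because $\ell^k\ge2k$.

(P2) Let $t\ge\ell$. Then $\psi_k(t)<R$ for at most three values of $k$, and each of them is finite and satisfies $t<\ell^{k+3}$.

Indeed, for $t\ge\ell$ the inequality $\psi_k(t)<R$ means that $k$ is finite and $\ell^k-\ell<t<\ell^{k+2}+\ell$. Two such indices $k<k'$ satisfy $\ell^{k'}<\ell^{k+2}+2\ell<\ell^{k+3}$.

*The model.* Let $p_t:=2^{-t-1}/R$, so that $\sum_{t\ge0}p_t=1/R$. Let $Y$ be the space of binary sequences $y=(y_0,y_1,\dots)$. The block has four kinds of states.

- *Rays* $[k,t]$, with $0\le k<t<\infty$. The system moves to $[k,t+1]$ at cost $c_k(t)$.
- *Registers* $\langle t,y\rangle$, with $t\ge0$ and $y\in Y$. If $y_t=1$, the system moves to $[t,t+1]$ at cost $c_t(t)$. If $y_t=0$, it moves to $\langle t+1,y'\rangle$ at cost $c_\infty(t)$. A finite control $a$ preserves one digit, $y'_a=y_a$, and control $\infty$ preserves none. All other digits are redrawn independently, each being 1 with probability $p_{t+1}$.
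- The *entrance* $e_R$. Control $k$ costs 1 and leads to $\langle0,y\rangle$, where $y_k=1$ if $k$ is finite, and the other digits are independently 1 with probability $p_0$. Call this law $\mu_k$.
- *Corridors* $(k,d)$, with $k\in A$ and $1\le d\le\lambda_k$, where $\lambda_k:=\ell^{k+3}$ for finite $k$ and $\lambda_\infty:=\ell^3$. The cost is $1-R/\lambda_k$. The next state is $(k,d-1)$ if $d>1$, and has law $\mu_k$ if $d=1$.

From $o$ the system moves at cost 1 to $e_R$ with probability $1/(R(R+1))$.

Give $X$ the disjoint union topology, with the product topology on each copy of $Y$. Then $c$ is locally constant. So is $Q$, except at pairs $(x,\infty)$ where $x$ is an entrance or a register.

To check continuity there, let $\pi$ be a product law on $Y$ with digit probability $p\in(0,1)$, and let $v$ be bounded and measurable. We need

$$\int v\,d\pi(\cdot\,|\,y_a=i)\to\int v\,d\pi\qquad(a\to\infty,\ i=0,1).$$

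This is clear if $v$ depends on finitely many digits. It follows in general by approximation in $L^1(\pi)$, because the conditional laws have densities bounded by $1/\min\{p,1-p\}$. The countably many product laws used, together with counting measure on the isolated states, dominate $Q$.

*A lower bound.* Put $S_n(\delta,x):=\sum_{t<n}E_x^\delta[c(x_t,a_t)-1]$. We claim that

$$S_n(\delta,x)\ge-\sqrt n-3\qquad\text{for all }\delta,x,n. \tag{5.3}$$

Let $\kappa\in A$ be the index of the ray that the trajectory follows, with $\kappa=\infty$ if it never enters one. Suppose the initial state is a ray or register with clock $t$. By (P1), the sum of $c-1$ over $n$ steps is $\Phi_\kappa(t+n)-\Phi_\kappa(t)$. So (5.2) proves (5.3) at these states. It then holds at $e_R$ and $o$ too, where $c=1$.

Now start at a corridor state $(k,d)$, and write $\lambda:=\lambda_k$. Note that $R\le\sqrt\lambda/3$. For $n\le d$ we have $S_n=-nR/\lambda\ge-\sqrt n$. For $n=d+s$ with $s\ge1$,

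$$S_n=-dR/\lambda-\sqrt s+E\psi_\kappa(s).$$

If $s<\lambda$, then

$$\sqrt n-\sqrt s=\frac{d}{\sqrt n+\sqrt s}\ge\frac{d}{3\sqrt\lambda}\ge\frac{dR}{\lambda},$$

so $S_n\ge-\sqrt n$.

Suppose $s\ge\lambda$. For a finite $j\ne k$, the event $\kappa=j$ requires digit $j$ to be drawn equal to 1 at some clock time. Under any policy this has probability at most $\sum_t p_t=1/R$. By (P2), at most three indices $j$ have $\psi_j(s)<R$, and they are finite and different from $k$. Hence $E\psi_\kappa(s)\ge R-3$, and (5.3) follows.

Let $G$ be a random variable with $P(G>t)=\alpha^t$ for $t\ge0$. Put $\tau:=EG=1/(1-\alpha)$ and $\gamma_\alpha:=\tau-E\sqrt G$. Then $V_\alpha(\delta,x)=\tau+E\,S_G(\delta,x)$, so (5.3) gives

$$m_\alpha\ge\gamma_\alpha-3 . \tag{5.4}$$

*Upper bounds.* By (5.2), $V_\alpha\le\gamma_\alpha+\sqrt t+R$ at rays and registers with clock $t$. It follows that $V_\alpha\le\gamma_\alpha+d+R$ at $(k,d)$.

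At $e_R$ we need a bound independent of $R$. Let $k\ge0$ be the least integer with $\tau\le\ell^{k+3/2}$. Markov's inequality gives $P(G>\ell^{k+2})\le\ell^{-1/2}$. The probability $P(G<\ell^k)$ is zero if $k=0$, and at most $\ell^k/\tau\le\ell^{-1/2}$ otherwise. Thus $P(G\notin I_k)\le1/R$, and so $E\psi_k(G)\le1$.

From $e_R$, use control $k$ forever. Then $\kappa\le k$, and $P(\kappa<k)\le\sum_{t<k}p_t\le1/R$. Using (5.2),

$$S_n=E\Phi_\kappa(n-1)\le\Phi_k(n-1)+1\le\Phi_k(n)+2 .$$

Consequently $V_\alpha(e_R)\le\gamma_\alpha+3$ and $V_\alpha(o)\le\gamma_\alpha+4$.

With (5.4) we conclude that $g_\alpha\le b$ for all $\alpha$, where

$$b:=\begin{cases}7&\text{at }o\text{ and at the entrances},\\ \sqrt t+R+3&\text{at rays and registers with clock }t,\\ d+R+3&\text{at }(k,d).\end{cases}$$

This function is continuous, and it is bounded on the support of each $Q(\cdot|x,a)$. So C1 holds with $\bar x=o$, $N=7$ and $M=3/2$. Moreover $j^*=1$, since $|m_\alpha-\gamma_\alpha|\le3$ and $E\sqrt G\le\sqrt\tau$.

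*Failure of the equation.* Suppose $1+w=Tw$, with $w$ finite, measurable and bounded below. After adding a constant we may assume $w\ge0$. Summing the equation along a corridor gives

$$0\le w(k,\lambda_k)=-R+\int w\,d\mu_k\qquad\forall k\in A .$$

Hence $w(e_R)=\inf_k\int w\,d\mu_k\ge R$ in every block. The equation at $o$ then yields

$$w(o)=\sum_{R\ge1}\frac{w(e_R)}{R(R+1)}\ge\sum_{R\ge1}\frac1{R+1}=\infty,$$

a contradiction. $\square$

## 6 Concluding Remarks

The three conditions studied in [14] all imply C1, and hence C0. The question in [14, §6] therefore has the following answer. Under Assumption 2.3 of [14] and any of these conditions, the optimality equation can be solved to any prescribed uniform accuracy by nonnegative solutions of (1.1). Value iteration started from $h^r$, with $r\ge j^*$, also yields the optimal average cost. An exact solution bounded below need not exist, even when the majorant $b$ is integrable for every control.

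In Theorem 3.3, the lower-limit requirement in C0 serves only to make $h$ finite. Parts (b)–(d) thus hold under S or W whenever $j^*=\lim_{\alpha\uparrow1}\rho_\alpha$ is finite and (1.1) has a finite solution in $\mathcal L$. We have not characterized the models in which the exact equation is solvable, and Theorem 5.2 makes no claim about solutions that are unbounded below.
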